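# Lock-free Data Structures Create Their Own Hot Spots: A Throughput Law for Independent Access Points under Random Arbitration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how throughput depends on the degree of parallelism for lock-free data structures made of independent access points, each updated by a compare-and-swap (CAS) retry loop. The $P$ threads alternate between parallel work and operations on randomly chosen access points. A cache line serves its pending CAS requests one at a time in random order, reads are not queued, and critical work and back-off are bounded by a constant.

Let $L$ be the mean length of an uncontended work loop, in CAS latencies, and let $p_1$ be the largest access probability. We prove that the long-run throughput is
$$\Theta\left(\frac{P}{L+p_1P^{3/2}}\right),$$
provided the parallel work is exponential, or has mean at most $P/\log^2P$ and mean residual life $O(L)$. Linear speed-up on $M$ equally likely access points thus requires $ML=\Omega(P^{3/2})$, whereas counting collisions suggests that $\Omega(P)$ is enough. The cause is a hot spot that forms without any skew in the workload. If $ML=o(P^{3/2})$, one access point holds all but $o(P)$ of the threads nearly all the time, and the throughput is $(1+o(1))M\sqrt{2/(\pi P)}$. We also show that for uniform access and $M=\Theta(P)$ large, the average throughput falls below any fixed fraction of $P$ after a time independent of $P$, whatever the parallel work.

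## 1. Introduction

A common way to make a lock-free data structure scale is to spread its updates over many memory locations. Examples are a hash table with one CAS-updated pointer per bucket, an array of counters, and a pool of stacks. The number $M$ of locations is usually chosen by counting collisions. With $P$ threads and uniform accesses, an operation meets another one with probability about $P/M$, so a large multiple of $P$ locations should make contention negligible.

Existing performance models cover the two ends of this design space. Atalar, Renaud-Goud and Tsigas [1] model a single access point, including the serialization of CAS instructions by the hardware. They later treat large search structures in which conflicts are taken to be rare [3]. The main challenge left open in [1] is to describe the behavior as the degree of parallelism varies.

We answer this question for structures with independent access points. As in [1], a contended cache line is granted to a uniformly random requester. Reads are not queued, and critical work and back-off are bounded by a constant. Write $L$ for the mean uncontended work loop, $p_1$ for the largest access probability, and $T$ for the long-run throughput. The first two results require the parallel work to be exponential, or to have mean at most $P/\log^2P$ and mean residual life $O(L)$.

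1. **A throughput law (Theorem 1).** For every access distribution, $T=\Theta\big(P/(L+p_1P^{3/2})\big)$. The classical bottleneck bound $\min(P/L,1/p_1)$ can therefore be too large by a factor of order $\sqrt P$.
2. **A spontaneous hot spot (Theorem 2).** For uniform accesses and $ML=o(P^{3/2})$, nearly all threads are at one access point nearly all the time, and $T\sim M\sqrt{2/(\pi P)}$. This includes tables with $M\gg P$, where the collision probability above tends to zero.
3. **Early onset (Theorem 3).** For uniform accesses, $M=\Theta(P)$ and arbitrary parallel work, the throughput averaged over $[0,t]$ is $O\big(P/\sqrt{\log\min(t,P)}\big)$, with probability tending to one as $t$ and $P$ grow.

The mechanism is a feedback loop. An access point that holds $n$ threads spends most of its time on failing CAS instructions, and completes an operation only every $\Theta(\sqrt n)$ time units. It keeps receiving its share of new operations, so a large enough random backlog continues to grow. The growth stops when so few threads remain elsewhere that the whole structure runs at the pace of this one location.

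Section 2 discusses earlier work and Section 3 defines the model. Section 4 estimates success periods and waiting times. Sections 5 and 6 analyze the growth and the formation of a hot spot. The theorems are proved in Section 7 and applied in Section 8.

## 2. Related Work

Alistarh, Censor-Hillel and Shavit [4] obtain a $\sqrt P$ system latency for one retry loop under a uniform stochastic scheduler. Ben-David and Blelloch [5] study back-off when updates to a location are queued. Bender et al. [6] construct registers and CAS objects of logarithmic latency in a model with concurrent reads and queued writes. We treat reads as they do, but we analyze the plain retry loop, and our queues are served in random order.

Self-sustaining congestion is well known for locks [7, 8]. For a multiple-access channel, Aldous [9] proved that exponential back-off is unstable, and Goldberg and Lapinskas [10] extended this to all back-off protocols. Theorem 3 borrows from this line of work the idea that a rare burst can start a backlog which then grows unaided.

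The closest mathematical results concern zero-range processes with vanishing jump rates. Jeon, March and Pittel [11] determine the largest cluster under the invariant measure, and Kim [12] gives an exact criterion for condensation. If an access point with $n$ threads were a memoryless server of rate $n^{-1/2}$, our system would be such a process. The scale $P^{3/2}$ could then be guessed by comparing the weights $\sqrt{P!}$ and $(ML)^P/P!$. These works rest on an explicit product measure, which is not available for retry loops: their success periods are not exponential, and depend on which threads hold current values. We work with the dynamics instead, following the usual scheme of metastability theory [13], which compares the cost of entering a trap with the time needed to leave it.

***Comparison with the models of Atalar et al.*** The analyses in [1, 2] give numerical predictions for a given machine, using approximations that are validated by experiment. The expansion formula of [1, Theorem 2] is asymptotic to $\sqrt{\pi n/2}$ CAS latencies for $n$ threads, and it is our starting point. Lemmas 1 and 2 make it hold under arbitrary arrivals. The model in [3] assumes that at most one thread waits at a node. Our results are asymptotic in $P$, and they identify a range where such an assumption fails in long executions.

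## 3. Preliminaries

### 3.1 System Settings

The structure has $M\ge1$ access points on distinct cache lines, which we simply call *lines*. Their access probabilities are $p_1\ge\dots\ge p_M>0$. Each of the $P\ge2$ threads runs the following procedure.

```
while true:
    Parallel_Work()
    draw j with probability p_j
    current <- Read(AP[j])
    repeat
        new <- Critical_Work(current)
        (success, current) <- CAS(AP[j], current, new)
    until success
```

A CAS occupies its line for one time unit. Whenever a line is unoccupied and has waiting requests, an *arbitration* selects one of them uniformly at random. A request is *fresh* if the value it carries is current, and a CAS succeeds exactly when its request is fresh. Values do not repeat. A Read takes a constant time $rc$ and does not occupy the line.

The parallel works are identically distributed with mean $pw$. The first critical works of the operations are identically distributed with mean $cw$. These durations and the choices of lines are all independent.

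After a failed CAS, a thread *pauses* before its next request. The pause contains the critical work, and may contain a back-off and a new Read. Its length may depend on the number of failures and on private coins. We fix an integer $B\ge1$ that bounds $rc$, every critical work and every pause. Put
$$L=pw+rc+cw+1,\qquad \rho=\frac{L}{p_1P^{3/2}},\qquad \kappa=\sqrt{\pi/2}.$$

Unless stated otherwise, the parallel work $X$ satisfies one of two hypotheses:

- **(H1)** $X$ is exponential, with any mean.
- **(H2)** $pw\le P/\log^2P$, and $\mathbb E(X-s\mid X>s)\le BL$ whenever $s\ge0$ and $\mathbb P(X>s)>0$.

The second condition of (H2) holds for constant, uniform and Poisson parallel work. Section 8.3 shows that some restriction on $X$ is necessary.

Threads are spawned at arbitrary times, and time $0$ is any time after the last spawn. A statement about the *throughput* $T$ is meant to hold almost surely for both the lower and the upper limit of the number of completed operations per time unit.

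### 3.2 Execution Description

A thread *arrives* at a line when it issues the first CAS request of an operation. It *departs* when its successful CAS ends. Between a departure and its next arrival the thread is *free*, and this *delay* has mean $L-1$. We write $n_j(t)$ for the number of threads at line $j$ and $n_0(t)$ for the number of free threads. A *success period* of a line runs from one of its departures to the next.

Departures from one line are at least one time unit apart, and so are arrivals of one thread. Simultaneous events are processed one by one: first completions, then requests, then arbitrations. An *instant* is a position in this sequence, together with its time.

Free threads do not affect the others, so we may draw the line of an operation only when it arrives. The lines of successive arrivals are then independent draws from $p$. Of a running delay, the history records its Read and critical work durations and the fact that it has not ended. Under (H1), a delay is thus a known bounded time followed by an exponential clock.

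A claim made *from any state* holds conditionally on the history up to any stopping time, which becomes the time origin. From any state, the remaining delays are independent and have mean at most $3BL$. Repeated use of Markov's inequality gives
$$\mathbb P(\text{remaining delay}>6BLi)\le2^{-i}\qquad(i=1,2,\dots).\tag{1}$$

We often bound the number of arrivals at every line, among $N$ consecutive arrivals, by Chernoff's inequality. The union bound is then taken over the position of the first arrival at the line in question. It costs a factor $N$, independently of $M$.

The letters $C$ and $c$ denote positive constants that depend only on $B$, unless a statement lets them depend on further parameters.

### 3.3 Our Approach

A line with $n$ threads has success periods of about $\kappa\sqrt n$. Line $j$ can therefore keep up with a total throughput of about $1/(\kappa p_j\sqrt{n_j})$, and the bottleneck is the line that maximizes $p_j^2n_j$. Accordingly, we put $x_j=n_j/P$ and $q_j=p_j/p_1$, and define the *lead* of line 1 as
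$$\Delta=x_1-\max_{j\ge2}q_j^2x_j,$$
where an empty maximum is $0$. The lead of any other line of probability $p_1$ is defined by relabeling.

For small $\rho$, we show that a lead of $\varepsilon$ grows into a hot spot that survives for a time exponential in $P$. We then show that a small lead can be created with probability $e^{-\alpha P}$, where $\alpha$ is as small as we wish. Hot spots thus last much longer than they take to appear.

## 4. Success Periods and Waiting Times

### 4.1 Success Periods

The two lemmas of this subsection use only the randomness of the arbitrations, so they hold under arbitrary arrivals. Let $R$ satisfy $\mathbb P(R>s)=e^{-s^2/2}$ for $s\ge 0$. Then $\mathbb ER=\kappa$.

**Lemma 1.** *From any state with $1\le n_j\le m$, the time until line $j$ has a departure or holds more than $m$ threads is stochastically dominated by $\sqrt m\,R+3B+3$.*

*Proof.* Drive the next arbitrations by independent uniform variables $U_1,U_2,\dots$ on $[0,1]$. The $i$-th arbitration selects a fresh request if $U_i$ is at most the fraction of waiting requests that are fresh. Separate coins decide which fresh or stale request is taken.

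A thread that fails holds the current value until the next success. Hence, before that success, the first $i-1$ selected threads are distinct, and all but the last $B$ of them are waiting again at the $i$-th arbitration. The number of arbitrations is therefore at most
$$I_m=\min\{i:U_i\le(i-1-B)/m\}.$$
We have $\mathbb P(I_m>B+1+i)\le\prod_{l=1}^ie^{-l/m}\le e^{-i^2/(2m)}$, so $I_m$ is dominated by $\sqrt mR+B+2$.

A CAS already in progress adds at most $1$. The line is idle for at most $B$ before the first arbitration. It is idle for at most $B$ after it, since the first failed thread then waits until the success. The total time is at most $I_m+2B+1$. ∎

**Lemma 2.** *For each $\eta\in(0,1]$ there are $C,c,m_0>0$ with the following property. Let $m\ge m_0$ and $k\ge1$, and fix a line $j$. Let $D(t)$ and $A(t)$ count its departures and arrivals up to the instant $t$. From any state, except with probability $Ce^{-ck}$, the following hold for all $t$:*

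*(i) if $1\le n_j\le m$ on $[0,t)$, then $D(t)\ge(1-\eta)\dfrac{t}{\kappa\sqrt m}-k$;*

*(ii) if $n_j\ge m$ on $[0,t)$, then $D(t)\le(1+\eta)\dfrac{t+A(t)}{\kappa\sqrt m}+k$.*

*Proof.* (i) Assume $\eta<1$. Cut time at the departures, and stop when $n_j$ leaves $[1,m]$. By Lemma 1 and Chernoff's method, the first $i$ pieces last longer than $i\kappa\sqrt m/(1-\eta)$ with probability at most $e^{-ci}$. If (i) fails at $t$, this event occurs for $i=D(t)+\lfloor k\rfloor$. Sum over $i\ge\lfloor k\rfloor$.

(ii) For a success period that starts with at least $m$ threads, let $Y$ be its total number of arrivals and arbitrations. For other periods put $Y=\infty$.

At most $B+1$ threads of a line are pausing at any time. A fresh request belongs to a thread that arrived or failed during the period, or was pausing when the period began. So if the $y$-th counted event is an arbitration, at most $y+B$ requests are fresh, out of at least $m-B-1$. Given the past,
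$$\mathbb P(Y>s\sqrt m)\ge\prod_{y\le s\sqrt m}\Big(1-\frac{y+B}{m-B-1}\Big),$$
and the right side tends to $e^{-s^2/2}$ as $m\to\infty$.

For large $s_0$ and $m_0$, the conditional mean of $\min(Y/\sqrt m,s_0)$ is thus at least $\kappa/(1+\eta/2)$. By Azuma's inequality, the first $i$ complete periods have $\sum Y<(i+1)\kappa\sqrt m/(1+\eta)$ with probability at most $Ce^{-ci}$.

The $D(t)-1$ complete periods up to $t$ satisfy $\sum Y\le t+A(t)$. If (ii) fails, the event above therefore occurs for $i=D(t)-1>k-1$. Sum over such $i$. ∎

### 4.2 Waiting Times

The next lemma bounds the total time that threads spend at a set of lines. The bound does not depend on the number of lines or on the burstiness of the arrivals.

**Lemma 3.** *From any state, fix a set $J$ of lines, integers $b_j\ge0$ and $N\ge1$, and a number $m\le P$ with $n_j(0)\le m$ for all $j\in J$. Let $\tau$ be the first instant at which the $N$-th arrival occurs or a line of $J$ holds more than $m$ threads. Put*
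$$W=\int_0^\tau\Big(n_0+\sum_{j\in J}(n_j-b_j)^+\Big)dt,$$
$$V=\sqrt m\sum_{j\in J}\big((n_j(0)-b_j)^+\big)^2+NP\sqrt m\,\max_{j\in J}p_j+(N+P)L.$$
*Then $\mathbb EW\le CV$. If $L\le P^{3/2}$, then $\mathbb P\big(W>C(V+zP^{3/2})\big)\le3e^{-z}$ for all $z\ge0$.*

*Proof.* Cut the non-empty time of each line into *segments* at its arrivals and departures. Number all segments in the order in which they open, and give each its own sequence of uniform variables, as in Lemma 1.

The line $j$ of a segment, its number $n$ of threads, and whether it opens before $\tau$ are determined by the earlier sequences and the other randomness of the system. By the proof of Lemma 1, its duration is bounded by a function of $n$ and its own sequence, and this function is dominated by $\sqrt n(R+C)$. A segment of a line $j\in J$ thus contributes at most $\varphi_j(n)\xi$ to $W$, where
$$\varphi_j(n)=(n-b_j)^+\sqrt n$$
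is its *weight* and $\xi$ is conditionally dominated by $R+C$.

A segment with $n$ threads opens at time $0$, at an arrival that finds $n-1$ threads, or at a departure that leaves $n$. The departures that leave $n$ outnumber the arrivals that find $n$ by at most one, and only if $n<n_j(0)$. The total weight is therefore at most
$$\sum_{j\in J}\sum_{n\le n_j(0)}\varphi_j(n)+\sum_{\text{arrivals in }J}\big(\varphi_j(n)+\varphi_j(n+1)\big),\tag{2}$$
where in the last sum the arrival is at line $j$ and finds $n$ threads.

The first sum is at most the first term of $V$. The term of an arrival is at most $2+6n^{3/2}$. Before its line is drawn, this term has conditional mean at most
$$2+6\sum_{j\in J}p_jn_j^{3/2}\le2+6P\sqrt m\max_{j\in J}p_j.$$
Finally, $\int_0^\tau n_0\,dt$ is at most the sum of the running delays and the next $N+P$ delays. This proves the bound on the mean.

For the tail, consider in turn the segment contributions, the arrival terms in (2), and the delays. Let $w$ denote, respectively, the weight, the displayed bound on the conditional mean, and $L$. Take $z_0=CP^{3/2}$ with $C$ large. Each term $Z$ satisfies $\mathbb E(e^{Z/z_0}\mid\text{past})\le e^{Cw/z_0}$, by the tail of $R$, by boundedness, and by (1), respectively. By the exponential supermartingale inequality, each of the three sums exceeds $C\sum w+zz_0$ with probability at most $e^{-z}$. Combining the three bounds with (2) gives the claim. ∎

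**Lemma 4.** *For every distribution of the parallel work with finite mean,*
$$\frac{P}{L+Cp_1P^{3/2}}\le T\le\frac PL.$$

*Proof.* Each work loop contains a delay and a CAS, which gives the upper bound.

For the lower bound, let $A$ be the number of arrivals by time $t$, and write $Pt=\int_0^tn_0+\sum_{j\ge1}\int_0^tn_j$. The first integral is at most $(L-1)A+o(A)$.

A segment opened by a fresh arrival at an empty line lasts at most $1$. For the other segments, use (2) with all $b_j=0$, dropping the terms of those arrivals. An arrival is stale only if its line had a departure in the last $2B$ time units, and at most $(2B+1)P$ lines did. The remaining term of an arrival thus has conditional mean at most
$$6\sum_{j\ge1}p_jn_j^{3/2}+(2B+1)Pp_1\le Cp_1P^{3/2}.$$
The strong law for martingales gives $Pt\le(L+Cp_1P^{3/2})A+o(A)$. The numbers of arrivals and completed operations differ by at most $P$. ∎

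## 5. Growth of a Hot Spot

In Sections 5 and 6 we assume that $P$ is large and $\rho\le1$. In particular, $L\le P^{3/2}$ and $1/p_1\le P^{3/2}$.

### 5.1 One Step

Suppose that arrivals were too slow to make the leading line grow. Every other large line would then shrink. The small lines and the parallel section cannot hold the released threads, so these threads would have nowhere to be. The next lemma makes this argument precise.

**Lemma 5.** *Let $0<\varepsilon\le1/10$, $\eta=\varepsilon^2/200$ and $h=\eta\varepsilon/2$. For every sufficiently small $\delta$ with $1/\delta$ an integer, there is $c>0$ such that the following holds for $\rho\le\delta^{3/2}$ and large $P$. Start from any state with $\Delta(0)\ge\varepsilon$ and $x:=x_1(0)\le1-\varepsilon$. Let $\tau$ be the instant of the $\lceil hP/p_1\rceil$-th arrival. With probability at least $1-e^{-cP}$,*
$$\tau\le2hP^{3/2},\qquad \min_{[0,\tau]}x_1\ge x-h,\qquad x_1(\tau)\ge x+\eta h,$$
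$$\Delta(\tau)\ge\min\big(\Delta(0)-\delta,\;x-2h\big).$$

*Proof.* Measure time in units of $\kappa P^{3/2}$. Say that $i$ arrivals have *volume* $ip_1/P$, and let $a(t)$ be the volume of all arrivals up to $t$. Put
$$r_j=\frac{1-\eta}{\sqrt{x_j(0)+2h}},\qquad r'=\frac{1+\eta}{(1-\eta)\sqrt x},\qquad v=(1-6\eta)\sqrt x,\qquad u=(1-5\eta)h\sqrt x.$$
We have $x\ge\varepsilon$, $2h\le\eta x$ and $r_j\ge1/2$. For $j\ge2$, the lead gives $q_j^2(x_j(0)+2h)\le x(1-\varepsilon/2)$. Direct computation now yields
$$\frac1v-r_1\le\frac{9\eta}{\sqrt\varepsilon}\le\frac{\varepsilon}{20},\qquad
q_jr'\le\frac{q_j}{v}\le\Big(1-\frac\varepsilon8\Big)r_j\quad(j\ge2),\qquad
r'u\le(1-3\eta)h.\tag{3}$$

Let $\zeta=\delta/10$, $\gamma=\eta h\sqrt\varepsilon$ and $\ell=\delta u$. Note that $\ell/v\le\zeta$. Let $u_k=k\ell$ for $0\le k\le1/\delta$, and let $J_k$ be the set of lines with $x_j(u_{k-1})\le\delta/2$.

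*Typical behavior.* The following four properties hold except with probability $e^{-cP}$. All union bounds involved have polynomially many terms.

- **(E1)** Up to $\tau$, every run of consecutive arrivals of volume $a$ brings at most $(q_ja+\zeta)P$ threads to each line $j$. Line 1 receives at least $(h-\zeta)P$ threads by $\tau$. This follows from Chernoff's inequality, and it implies $x_j\le x_j(0)+2h$ on $[0,\tau]$.
- **(E2)** Let $s$ be $0$ or an arrival at line $j$. If $j$ is non-empty on $[s,t)$ and $t\le\tau$, then it has at least $(r_j(t-s)-\zeta)P$ departures between $s$ and $t$. This is Lemma 2(i).
- **(E3)** If $t\le\tau$ and $x_1\ge x-2h$ on $[0,t)$, then line 1 has at most $(r't+\zeta)P$ departures by $t$. This is Lemma 2(ii), where the arrival term contributes only $O(\sqrt P)$.
- **(E4)** Suppose that during $[u_{k-1},u_k]$ the arrivals have volume less than $\delta$ and the lines of $J_k$ keep $x_j\le\delta$. Then, at some instant of this interval, the free threads and the threads in $J_k$ number at most $\gamma P/4$.

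To obtain (E4), apply Lemma 3 at $u_{k-1}$ with $J=J_k$, $b_j=0$, $m=\delta P$, $N=\lceil\delta P/p_1\rceil$ and $z=\delta^{3/2}P$. Here $V\le3(\delta^{3/2}+\rho)P^{5/2}$. The average of the integrand over the interval is therefore at most $C\sqrt\delta\,P/u$, which is below $\gamma P/4$ for small $\delta$.

Assume (E1)–(E4) from now on. By (E3) and (3), $x_1\ge x-h$ up to time $\min(\tau,u)$.

*The arrivals are fast.* We claim that $\tau\le u$. Suppose not, so that $a(u)\le h$. Choose $k$ to maximize $u_k-va(u_k)$. The maximum is at least $u-vh\ge\gamma$. Put $s=u_{k-1}$. For small $\delta$,
$$s\ge\frac\gamma2,\qquad a(s)\le\frac{s-\gamma/2}{v},\qquad a(u_k)-a(u_i)\le\frac{u_k-u_i}{v}\quad(i\le k).\tag{4}$$
The arrivals in $[s,u_k]$ have volume at most $\zeta$, so no $x_j$ gains more than $2\zeta$ there. Hence (E4) applies. Let $t$ be the instant it provides.

Consider a line $j\ge2$ that was empty at some instant up to $s$. Either it is empty at $s$, or it last became non-empty through an arrival at some $s'\le s$. In the latter case (E1), (E2), (3) and (4) give
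$$x_j(s)\le q_j\frac{s-s'+2\ell}{v}-r_j(s-s')+2\zeta\le4\zeta.$$
In both cases $j\in J_k$.

A line $j\ge2$ outside $J_k$ was thus non-empty throughout $[0,s]$. For small $\delta$ it satisfies
$$x_j(t)-x_j(0)\le\frac{q_js}{v}-r_js+4\zeta\le-\frac{\varepsilon s}{16}+4\zeta\le-\frac{\varepsilon s}{20}.$$
Line 1 was also non-empty throughout, so
$$x_1(t)-x\le\frac{s-\gamma/2}{v}-r_1s+4\zeta\le\frac{\varepsilon s}{20}-\frac\gamma2+4\zeta.$$

Now count all threads at the instant $t$. If some line $j\ge2$ lies outside $J_k$, the last two inequalities bound their number by $(1-\gamma/2+4\zeta+\gamma/4)P<P$. Otherwise their number is at most $(x+2h+\gamma/4)P<P$. Both are impossible, which proves the claim. In the original time unit, $\tau\le2hP^{3/2}$.

*The lead is preserved.* Let $g=h-r'\tau$. By (3), $g\ge3\eta h$. By (E1) and (E3),
$$x_1(\tau)-x\ge g-2\zeta\ge\eta h.$$
If a line $j\ge2$ is never empty on $[0,\tau]$, then $q_j^2x_j$ increases by at most
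$$q_j^2(q_jh-r_j\tau)+3\zeta\le q_j^3g+3\zeta\le g+3\zeta.$$
The lead over this line therefore decreases by at most $5\zeta\le\delta$. Every other line $j\ge 2$ has $x_j(\tau)\le2h$. ∎

### 5.2 Capture and Persistence

**Lemma 6.** *For each $0<\varepsilon\le1/10$ there are $\rho_0,C,c>0$ such that, for $\rho\le\rho_0$ and large $P$, each of the following has probability at least $1-e^{-cP}$.*

*(i) From any state with $\Delta\ge2\varepsilon$, the value $x_1$ exceeds $1-\varepsilon$ within time $CP^{3/2}$.*

*(ii) From any state with $x_1>1-\varepsilon$, we have $x_1\ge1-2\varepsilon$ throughout $[0,e^{cP}]$.*

*Proof.* Take $\delta\le\varepsilon\eta h/2$ in Lemma 5.

For (i), iterate that lemma while $x_1\le1-\varepsilon$. There are at most $1/(\eta h)$ steps. The lead at the start of each is at least $2\varepsilon-2h-\delta/(\eta h)\ge\varepsilon$.

For (ii), start an application of Lemma 5 whenever a departure brings $x_1$ down to at most $1-\varepsilon$ and no application is running. The lead is then at least $1-2\varepsilon-2/P\ge\varepsilon$. The application keeps $x_1\ge1-2\varepsilon$ and ends with $x_1>1-\varepsilon$. At most $t+1$ applications start by time $t$, so a union bound gives the claim after decreasing $c$. ∎

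## 6. Formation of a Hot Spot

We bound the probability of creating a lead by a change of measure. Suppose that an event has probability at least $1/2$ in a modified system, and that on this event the likelihood ratio of the modified system to the original one is at most $\Lambda$. Then the event has probability at least $1/(2\Lambda)$ in the original system. We use three modifications.

- Replacing $p$ by $p'$ contributes a factor $p'_j/p_j$ for each arrival at line $j$.
- Under (H1), replacing $pw$ by $pw'\le pw$ contributes at most $pw/pw'$ for each arrival. The time during which clocks do not ring contributes a factor at most $1$.
- Restricting an arbitration to the fresh requests, when there is one, contributes at most $P$.

Put $d_0=\lceil P^{9/10}\rceil$.

### 6.1 The First Threads

**Lemma 7.** *From any state, with probability at least $\exp(-CP/\log P)$, line 1 holds at least $d_0$ threads at some instant before time $P$, and no other line has had an arrival by then.*

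*Proof.* Send all arrivals to line 1. Under (H1), replace $pw$ by $\min(pw,P/\log^2P)$. Under either hypothesis, the modified work loop has mean $L'\le2P/\log^2P$. At all times, let the non-empty line $j\ge2$ of least index select a fresh request whenever it can.

Let $w=C_0P/\log^2P$, where $C_0$ is a large constant. Stop when $n_1\ge d_0$ or at time $w$. Until then there are at most $w+1+d_0\le2w$ arrivals, each with a factor at most $P^3$. There are at most $w+1$ modified arbitrations. The likelihood ratio is thus at most $P^{8w}=\exp(O(P/\log P))$.

A line that favors fresh requests has a departure within $2B+4$ time units. From time $w/2$ on, the lines $j\ge2$ therefore hold at most $P-\lfloor w/(4B+8)\rfloor$ threads. Unless we have stopped, at least $c_0w$ threads are then free, where $c_0=1/(8B+16)$.

For large $C_0$, the interval $[w/2,w]$ contains $\lceil9/c_0\rceil$ disjoint slots of length $6BL'$. By (1) and Chernoff's inequality, with probability $1-o(1)$ every slot that starts before we stop sees at least $c_0w/4$ arrivals. Running through all the slots would take more than $2w$ arrivals. So with probability $1-o(1)$ we stop because $n_1\ge d_0$. ∎

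### 6.2 Doubling

Forcing every arrival is too expensive once the backlog is of order $P$. We now use a bias that weakens as the backlog grows.

**Lemma 8.** *Let $d\ge d_0$ be an integer. From any state with $d\le n_1\le P-2d$, with probability at least*
$$\exp\big(-C\sqrt{dP}\,\log(P/d)\big),$$
*line 1 gains $d$ threads within time $Cd\sqrt P$, while each other line has at most $d/10$ arrivals.*

*Proof.* Let $n=n_1(0)$. We will choose a large constant $C_1$ and then a much larger $C_2$. Put
$$w=C_1d\sqrt P,\qquad k=(3C_1+2)\sqrt{dP},\qquad\theta=C_2(P/d)^{5/2}.$$
Let $p_1'=\min(1,\theta p_1)$, and scale the other probabilities down proportionally. Under (H1), replace $pw$ by $\min(pw,P^{3/2}/\theta)$. Since $pw\le p_1P^{3/2}$, this changes $pw$ only when $p'_1=1$, and by a factor at most $\theta$. An arrival at line 1 thus contributes at most $\theta^2$ to the likelihood ratio, and any other arrival at most $1$.

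The modified system satisfies
$$\frac{L'}{p'_1}\le\frac{2P^{3/2}}{\theta},\qquad\max_{j\ge2}\frac{p'_j}{p'_1}\le\frac1\theta.\tag{5}$$
For $p'_1<1$, the first bound follows from $\rho\le1$. For $p'_1=1$, it follows from $P^{3/2}/\theta\ge P^{5/4}/C_2$, together with (H2) or the change of $pw$.

Let $N=\lceil2k/p'_1\rceil$. Stop at the first instant $\tau$ at which one of four events occurs: $n_1=n+d$; the $N$-th arrival; $n_1<n-d/2$; time $w$. We show that the last three are unlikely in the modified system.

Before $\tau$ we have $n_1\ge d/2$. Apply Lemma 2(ii) with $\eta=1$, $m=d/2$ and additive error $d/16$, from time $0$ and from each of the first $N+P$ departures of line 1. In any interval, the arrivals at a line exceed its departures by at most $P$, and $P/\sqrt d=o(d)$. So with probability $1-o(1)$, from each such starting instant $s\le\tau$, the number of departures of line 1 up to $\tau$ is at most
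$$3(\tau-s)/\sqrt d+d/8.\tag{6}$$

*The $N$-th arrival.* By (6), line 1 has at most $k$ arrivals up to $\tau$. With probability $1-o(1)$, the first $N$ arrivals bring it more than $k$, so fewer than $N$ arrivals occur. Every other line expects at most $3k/\theta\le d/20$ of these $N$ arrivals. With probability $1-o(1)$, each receives at most $d/10$.

For the two remaining events we use Lemma 3 with $J=\{2,\dots,M\}$ and $m=P$. By (5), the last two terms of $V$ sum to at most $50(C_1/C_2)d^{5/2}$.

*A fall below $n-d/2$.* Take $b_j=n_j(0)$. The integrand of $W$ is then at least $n-n_1(t)$. After the last departure that takes $n_1$ below $n-d/4$, a fall needs at least $d/4-1$ further departures. By (6), they take time at least $d^{3/2}/30$, and hence $W\ge d^{5/2}/120$. By Markov's inequality, the probability is at most $CC_1/C_2+o(1)$.

*Reaching time $w$.* Obtain the $b_j$ from the $n_j(0)$ by removing $2d$ threads in total, or all of them if there are fewer. Then $\sum_Jb_j\le P-n-2d$, so the integrand is at least $d$ before $\tau$. Reaching time $w$ therefore implies $W\ge C_1d^2\sqrt P$. The first term of $V$ is at most $4d^2\sqrt P$. The probability is thus at most $C/C_1+C/C_2$.

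For suitable $C_1$ and $C_2$, with probability at least $1/2$ the desired event occurs with at most $k$ arrivals at line 1. Its probability in the original system is at least $\theta^{-2k}/2$. ∎

### 6.3 Time Spent without a Hot Spot

**Lemma 9.** *For each $0<\varepsilon\le1/10$ there are $\varepsilon'\in(0,\varepsilon]$ and $\alpha,\rho_0>0$ such that the following holds for $\rho\le\rho_0$ and large $P$. Call an instant* pending *if some line of probability $p_1$ has lead at least $-\varepsilon'$, but no line of probability $p_1$ holds $(1-2\varepsilon)P$ or more threads. Cut time into windows of any fixed length $w\in[1,P^2]$. Almost surely, the long-run fraction of windows that contain a pending instant is at most $e^{-\alpha P}$.*

*Proof.* Let $c$ be the constant of Lemma 6 for $\varepsilon$, and put $\alpha=c/5$. Start at a pending instant, and relabel so that line 1 has lead at least $-\varepsilon'$. We take $\varepsilon'\le\min(\varepsilon,1/100)$.

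We first reach a lead of $2\varepsilon'$. If $x_1>3/4$, we have it already. Otherwise apply Lemma 7 if $n_1<d_0$, which does not decrease the lead. Then apply Lemma 8 with $d=d_0,2d_0,4d_0,\dots$, ending with the first $d\ge4\varepsilon'P$. The condition $d\le n_1\le P-2d$ holds each time, and the lead increases by at least $\frac9{10}\cdot4\varepsilon'\ge3\varepsilon'$.

All these steps take time $O(P^{3/2})$. They succeed with probability at least
$$\exp\big(-o(P)-C\sqrt{\varepsilon'}\log(1/\varepsilon')\,P\big),$$
which is at least $e^{-\alpha P/2}$ once $\varepsilon'$ is small enough. Fix such an $\varepsilon'$, and choose $\rho_0$ so that Lemma 6 holds for both $\varepsilon'$ and $\varepsilon$.

Next apply Lemma 6(i) with $\varepsilon'$ and Lemma 6(ii) with $\varepsilon$. Altogether, with probability at least $e^{-\alpha P}$, there is no pending instant in $[P^2,e^{3\alpha P}]$.

Let $\sigma_1$ be the first pending instant, and $\sigma_{i+1}$ the first one after time $\sigma_i+P^2$. Each gap $\sigma_{i+1}-\sigma_i$ is at least $e^{3\alpha P}$ with conditional probability at least $e^{-\alpha P}$. Hence $\liminf\sigma_i/i\ge e^{2\alpha P}$ almost surely. Every pending instant lies in some $[\sigma_i,\sigma_i+P^2]$, and such an interval meets at most $P^2/w+2$ windows. The fraction of these windows is at most $3P^2e^{-2\alpha P}$. ∎

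## 7. Throughput

### 7.1 Long Executions

**Theorem 1.** *In the model of Section 3.1, under (H1) or (H2), for all $P$, $M$ and $p$,*
$$\frac{P}{L+Cp_1P^{3/2}}\;\le\;T\;\le\;\min\Big(\frac PL,\;\frac{C}{p_1\sqrt P}\Big),$$
*where $C$ depends only on $B$. In particular, $T=\Theta\big(P/(L+p_1P^{3/2})\big)$, and $T\sim P/L$ as $\rho\to\infty$.*

*Proof.* By Lemma 4, it remains to prove $T\le C/(p_1\sqrt P)$. Take $\varepsilon=1/10$ in Lemma 9. If $\rho>\rho_0$ or $P$ is bounded, the claim follows from $T\le P/L$. Otherwise use windows of length $w=(\varepsilon'P)^{3/2}/20$.

If a window does not start at a pending instant, some line $j$ has $q_j^2x_j\ge\varepsilon'$ at its start. Then $n_j\ge\varepsilon'P$ and $p_j\ge\sqrt{\varepsilon'}p_1$.

Apply Lemma 2(ii) with $\eta=1$, $m=\varepsilon'P/2$ and $k=\varepsilon'P/8$. Except with probability $e^{-cP}$, line $j$ has fewer than $\varepsilon'P/2$ departures before the window ends or the line receives $2P$ arrivals. As it never holds more than $P$ threads, it receives fewer than $2P$ arrivals in the window.

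Except with probability $e^{-cP}$, the first $\lceil3P/p_j\rceil$ arrivals bring at least $2P$ threads to line $j$. So the window contains at most $4P/(\sqrt{\varepsilon'}p_1)$ arrivals.

By Lemma 9 and the strong law for martingales, the other windows form a long-run fraction at most $e^{-cP}$. Each of them has at most $P(w+1)$ arrivals. Therefore
$$T\le\frac{4P}{\sqrt{\varepsilon'}\,p_1w}+2Pe^{-cP}\le\frac{C}{p_1\sqrt P}.\qquad∎$$

**Theorem 2.** *In the model of Section 3.1, assume (H1) or (H2), and $p_j=1/M$ for all $j$. For each $\varepsilon>0$ there are $\rho_0,\alpha,P_0>0$, depending only on $\varepsilon$ and $B$, such that the following hold almost surely whenever $P\ge P_0$ and $ML\le\rho_0P^{3/2}$.*

*(i) Except during a long-run fraction at most $e^{-\alpha P}$ of the time, one line holds at least $(1-\varepsilon)P$ threads.*

*(ii) The throughput satisfies*
$$(1-\varepsilon)M\sqrt{\frac{2}{\pi P}}\le T\le(1+\varepsilon)M\sqrt{\frac2{\pi P}}.$$

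*Proof.* It suffices to prove both claims with $O(\varepsilon)$ in place of $\varepsilon$. A fullest line always has non-negative lead. So at every instant that is not pending, some line holds at least $(1-2\varepsilon)P$ threads. Lemma 9 gives (i).

For (ii), take windows of length $P^2$. In a window without pending instants, the line that is fullest at the start keeps between $(1-2\varepsilon)P$ and $P$ threads throughout.

Apply both parts of Lemma 2 to that line, with $\eta=\varepsilon$ and $k=P$. Its arrivals and departures differ by at most $P$. Outside an event of probability $e^{-cP}$, both numbers are therefore $(1\pm O(\varepsilon))P^{3/2}/\kappa$. By Chernoff's inequality, outside a further event of probability $e^{-cP}$, the window has $(1\pm O(\varepsilon))MP^{3/2}/\kappa$ arrivals in total. Here $c$ depends on $\varepsilon$.

As in the previous proof, the remaining windows have a negligible effect. Dividing by $P^2$ gives (ii). ∎

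### 7.2 Finite Executions

The arguments above give only an exponential bound on the time until the hot spot appears. When $M=\Theta(P)$, the loss of throughput begins much earlier, because many smaller backlogs form at once.

**Theorem 3.** *In the model of Section 3.1, let $p_j=1/M$ for all $j$, and make no assumption on the distribution of the parallel work. There is $C$, depending only on $B$, such that if*
$$v\ge C,\qquad M\ge e^{Cv^2},\qquad t\ge e^{Cv^2}(1+P/M),$$
*then from any state, with probability at least $1-Ce^{-v/C}$, at most $Mt/v$ operations complete in $[0,t]$.*

*Proof.* We prove the bound $6Mt/v$, and the theorem follows by rescaling $v$. Group the arrivals into *rounds* of $M$. Let $\tau_i$ be the end of round $i$, with $\tau_0=0$.

Let $\nu_0=\lceil8v\rceil$, and let $\nu$ range over $\nu_0,2\nu_0,4\nu_0,\dots$. Put
$$k_{\nu_0}=1,\qquad k_\nu=\min\Big(2\nu,\Big\lceil\frac{\nu^{3/2}}{200v}\Big\rceil\Big)\quad(\nu>\nu_0).$$
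For a fixed index $i$, call a line *seeded* if, for every $\nu$, it has at least $\nu$ arrivals in the $k_\nu$ rounds after $\tau_i$. This depends only on the sequence of chosen lines.

*Many lines are seeded.* If $k_\nu=2\nu$, the condition for $\nu$ has probability at least $1-e^{-\nu/4}$. Otherwise $\nu\le(400v)^2\le M$. Split the $k_\nu M$ arrivals into $\nu$ nearly equal groups and require one hit in each. This shows that the condition has probability at least $(k_\nu/(4\nu))^\nu$.

The conditions are increasing events, so by Harris's inequality the probability $\beta$ of being seeded satisfies
$$\log\frac1\beta\le1+\nu_0\log(4\nu_0)+\sum_{\nu\le(400v)^2}\nu\log\frac{800v}{\sqrt\nu}=O(v^2).$$
The indicators that a given arrival chooses a given line are negatively associated [14]. Hence the events that different lines are seeded are pairwise non-positively correlated. By Chebyshev's inequality, at least $\beta M/2$ lines are seeded, except with probability $4/(\beta M)$.

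*Fast rounds overload the seeded lines.* Let $\nu^*$ be the least $\nu$ with $\nu>8P/(\beta M)$, and put $K=2\nu^*$. The hypothesis on $t$ ensures $K\le t/v$. Call the index $i$ *fast* if $\tau_{i+k}-\tau_i\le vk$ for all $1\le k\le K$.

Condition on the sequence of chosen lines; Lemma 2 remains valid. For a seeded line and each $\nu$, apply Lemma 2(ii) from its $\nu$-th arrival after $\tau_i$, with $\eta=1$, $m=\nu/2$ and additive error $\nu/8$. Call the line *regular* if none of the exceptional events occurs. A seeded line is irregular with probability at most $Ce^{-cv}$. By Markov's inequality, at least half of the seeded lines are regular, except with probability $Ce^{-cv}$.

Suppose that $i$ is fast, and follow a regular seeded line up to $\tau_{i+K}$. We claim that it holds at least $3\nu/4$ threads at its $\nu$-th arrival, and at least $\nu/2$ from then until its $2\nu$-th arrival.

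The $\nu_0$-th arrival comes within time $v$, after at most $v+1\le\nu_0/4$ departures. This starts the induction. The stretch from the $\nu$-th arrival to the $2\nu$-th, or to $\tau_{i+K}$ if that is earlier, lasts at most $vk_{2\nu}\le(2\nu)^{3/2}/100$. As long as the line holds at least $\nu/2$ threads, its departures in this stretch number at most
$$\frac{2\big((2\nu)^{3/2}/100+\nu\big)}{\kappa\sqrt{\nu/2}}+\frac\nu8<\frac\nu4.$$
So the line stays above $\nu/2$, and it holds at least $3\nu/2$ threads at its $2\nu$-th arrival. This proves the claim.

Since $k_{\nu^*}\le K$, every regular seeded line holds at least $\nu^*/2$ threads at $\tau_{i+K}$. There cannot be $\beta M/4$ such lines, because together they would hold more than $P$ threads. Consequently
$$\mathbb P(i\text{ is fast})\le\frac4{\beta M}+Ce^{-cv}\le Ce^{-cv}.\tag{7}$$

*High throughput needs many fast indices.* Let $G=\lceil4t/v\rceil$, and suppose that $\tau_G\le t$. Among $0,\dots,G-K$, take the least index $i$ that is not fast, and a $k\le K$ with $\tau_{i+k}-\tau_i>vk$. Discard $i,\dots,i+k-1$, and repeat.

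The time intervals so obtained are disjoint and lie in $[0,t]$. Hence at most $t/v$ indices are discarded, and at least $G-2t/v\ge G/2$ indices are fast. By (7) and Markov's inequality, $\mathbb P(\tau_G\le t)\le Ce^{-cv}$.

If $\tau_G>t$, at most $GM+P\le6Mt/v$ operations complete by time $t$. ∎

## 8. Applications

### 8.1 Sizing a Data Structure

Assume (H1) or (H2), and $L=O(1)$. By Theorem 1, the long-run throughput is linear in $P$ exactly when $p_1=O(P^{-3/2})$. For uniform accesses this means $M=\Omega(P^{3/2})$. For Zipf accesses of exponent $s\in[0,1)$, it means $M=\Omega(P^{3/(2-2s)})$.

With one equally likely access point per thread, Theorem 2 gives $T\sim\sqrt{2P/\pi}$.

Lemma 6 also describes the effect of a temporary hot key. Suppose that $ML=o(P^{3/2})$ and that a burst gives one line a constant lead, after which accesses are uniform again. With high probability the backlog captures nearly all threads within time $O(P^{3/2})$, and keeps them for a time exponential in $P$.

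### 8.2 Back-off

A back-off with a fixed cap only changes $B$. It therefore changes neither the order of magnitude in Theorem 1 nor the constant $\sqrt{2/\pi}$ in Theorem 2. To avoid the hot spot through back-off after failures, the cap must grow with $P$. Our results do not cover such caps.

### 8.3 A Single Access Point

Take $M=1$ and exponential parallel work with $P\ll pw\ll P^{3/2}$. The average-based method of [1] selects the least fixed point of its equation. For large $P$ this is the uncontended one, with throughput $P/L$. In our model, Theorem 2 gives $T\sim\sqrt{2/(\pi P)}$, which is smaller by an unbounded factor. The least fixed point therefore does not describe long executions in this range. By Theorem 1, no choice of the exponential mean achieves more than $O(P^{-1/2})$.

Some hypothesis on the parallel work is needed for these conclusions. Let all durations be constant, with $L=P(rc+cw+2)$, and spawn the threads $L/P$ apart. Their operations never overlap, so $T=P/L=\Theta(1)$. The bound on $pw$ in (H2) is thus optimal up to a factor $O(\log^2P)$.

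## 9. Conclusion

For retry loops on independent access points, with random arbitration, bounded pauses and parallel work satisfying (H1) or (H2), the ratio $L/(p_1P^{3/2})$ decides whether the structure scales. When the ratio is large, contention is negligible. When it is small, the throughput is a factor $\Theta(\sqrt P)$ below the capacity bound $1/p_1$, and a uniform workload keeps nearly all threads on a single line.

These results are asymptotic, and we make no claim about the thread counts at which the effect becomes visible on a given machine. We have not located the transition inside the range $ML=\Theta(P^{3/2})$, nor determined how long the full hot spot takes to form. First-in-first-out arbitration remains open, as do lists and trees, whose access points are coupled by traversals.
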